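\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,sectsty,tikz}
\usepackage{hyperref}
\usetikzlibrary{automata}
\allsectionsfont{\centering}

\newcommand{\F}{\mathcal F}
\newcommand{\Aw}{A^{\omega}_N}
\newcommand{\Ap}{A^{\pi}_N}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newtheorem{thm}{Theorem}
\newtheorem{df}[thm]{Definition}

\begin{document}
\title{Few words, many states: the Chambers--Hyde bound is asymptotically sharp for small sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any set of $f$ binary words of length $n$ can be singled out, among the words of that length, by a nondeterministic automaton with $f\lfloor n/2\rfloor+1$ states. We ask how far this bound of Chambers and Hyde can be improved.

For $f\le n^{1/100}$ it is asymptotically sharp. Almost all such sets need $(1-o(1))fn/2$ states, whether we count accepted words or accepting paths. In particular, almost all doubletons need $n-o(n)$ states.

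A polynomial restriction on $f$ is necessary. As soon as $f/n\to\infty$, almost all sets of size $f$ need only $o(fn)$ states.
\end{abstract}

\section{Introduction}

The automatic complexity of a word, due to Shallit and Wang \cite{SW}, is the size of the smallest automaton that accepts it and no other word of the same length. Hyde and Kjos-Hanssen \cite{HK} took up the nondeterministic version. Kjos-Hanssen \cite{Few} extended it to finite sets, in a word-counting mode $\omega$ and a path-counting mode $\pi$.

Our NFAs have one start state, one accept state, and no $\varepsilon$-transitions. A path may repeat states and transitions.

\begin{df}[{\cite[Definition 27]{Few}}]
Let $\F\subseteq\{0,1\}^n$. We write $\Aw(\F)$ for the least $q$ such that some $q$-state NFA $M$ satisfies
\[
L(M)\cap\{0,1\}^n=\F.
\]
We write $\Ap(\F)$ for the least such $q$ when $M$ must also have exactly $\abs\F$ accepting paths of length $n$.
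\end{df}

Thus $\Aw\le\Ap$. The inequality is strict for the doubleton $\{0110,1111\}$ \cite[Theorem 30]{Few}. The following \emph{Chambers--Hyde bound} is due to Hyde \cite{HK} for $f=1$ and to Chambers \cite{Ch} for $f=2$.

\begin{thm}[{\cite[Theorem 28]{Few}}]\label{CH}
If $\F\subseteq\{0,1\}^n$ has $f$ elements, then $\Ap(\F)\le f\lfloor n/2\rfloor+1$.
\end{thm}

The automaton behind Theorem \ref{CH} gives each word about $n/2$ states of its own. One might expect to do better by letting the words share states. We show that for small sets this typically saves only a lower-order term.

Given $f=f(n)\ge1$, we say that \emph{almost all} $\F$ have a property if the proportion of $f$-element subsets of $\{0,1\}^n$ having it tends to $1$ as $n\to\infty$.

\begin{thm}\label{main}
\leavevmode
\begin{enumerate}
\item If $f\le n^{1/100}$, then almost all $\F$ satisfy
\[
(1-o(1))\frac{fn}{2}\le\Aw(\F)\le\Ap(\F)\le f\lfloor n/2\rfloor+1.
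\]
\item If $f/n\to\infty$ and $f\le2^n$, then almost all $\F$ satisfy $\Ap(\F)=o(fn)$.
\end{enumerate}
\end{thm}

In particular, although the two modes can differ on a doubleton, their ratio is $1+o(1)$ for almost all doubletons. We do not determine where the change occurs between $f=n^{1/100}$ and $f$ of order $n$.

The lower bound uses just one property of random sets.

\begin{df}
Let $1\le\ell\le n$. For $x\in\F$ and $0\le i\le n-\ell$, the \emph{factor at $(x,i)$} is $x_{i+1}\dots x_{i+\ell}$. The set $\F$ is \emph{$\ell$-distinct} if the factors at different pairs $(x,i)$ are different.
\end{df}

Our quantitative results are as follows.
\begin{itemize}
\item Theorem \ref{small}: every $\ell$-distinct set has $\Aw(\F)\ge fn/2-O(\ell f^3n^{46/47})$. This also gives explicit sets satisfying part 1 of Theorem \ref{main}.
\item Theorem \ref{large}: for $f/n$ large, the average of $\Ap(\F)$ over all sets of size $f$ is $O\bigl(fn/(\log(f/n))^{1/6}\bigr)$.
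\item Theorem \ref{logloss}: an $\ell$-distinct set of any size, with $\ell\le n/3$, has $\Aw(\F)\ge fn/(27\ell)$.
\end{itemize}

The closest earlier result is Kjos-Hanssen's incompressibility theorem \cite{Inc}, which is the case $f=1$ of Theorem \ref{main} in the path-counting mode. It improved the bound $n/13$ that Shallit and Wang had obtained for deterministic automata. At the other extreme, $O(2^{n/2})$ states suffice for every subset of $\{0,1\}^n$; see Gruber and Holzer \cite{GH} and Kjos-Hanssen et al.\ \cite{VC}. We are not aware of an earlier proof that Theorem \ref{CH} is asymptotically sharp for any $f\ge2$.

The proof in \cite{Inc} relies on the restricted cycle structure of an automaton with a single accepting path of length $n$. Two paths can be far more entangled. For instance, let $n$ be an odd prime and $2\le k<n$. Take the states $\mathbb Z/n\mathbb Z$, with $0$ as start and accept state. For $1\le i\le n$ put in a transition $i-1\to i$ labeled $x_i$ and a transition $(i-1)k\to ik$ labeled $y_i$. An accepting path of length $n$ with $j$ transitions of the second kind has $j(k-1)\equiv0\pmod n$, so $j\in\{0,n\}$. This automaton attains the Chambers--Hyde bound for $\{x,y\}$, and the two words share every state.

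We therefore do not try to classify automata. Instead we show that three accepting paths rarely meet. If they often meet in the same order, then a zero-sum argument produces an unwanted accepted word (Section \ref{runs}). Otherwise there is a short cycle, of length $g$ say, and long parts of the three paths are shortest among paths of the same length modulo $g$ (Section \ref{cycle}). This forces gaps at many scales among the meeting times, which gives a power saving (Section \ref{gaps}).

Counting triple intersections of shortest paths is an idea of Bodwin \cite{Bod}, from the theory of distance preservers. There one uses that, of three paths through two common vertices, two pass them in the same order. Here that observation would only bound the number of meetings by $O(g^2)$, which may exceed $n$.

\section{Runs and meetings}\label{runs}

In this section and the next, $\F\subseteq\{0,1\}^n$ is $\ell$-distinct and $M$ is an NFA with $L(M)\cap\{0,1\}^n=\F$. For each $x\in\F$ we fix one accepting path $P_x$ reading $x$, the \emph{run} of $x$. There may be other accepting paths reading $x$.

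A \emph{visit} is a pair $(x,i)$ with $x\in\F$ and $\ell\le i\le n-\ell$. It is a visit \emph{to} the state that $P_x$ is in at time $i$, that is, after $i$ transitions.

\begin{thm}\label{rigid}
\leavevmode
\begin{enumerate}
\item If an accepting path of length $n$ reads the factor at $(x,i)$ starting at time $t$, then the path reads $x$, and $t=i$.
\item Let $(x,i)\ne(y,j)$ be visits to the same state. No accepting path of length $n$ follows $P_x$ until time $i$ and continues with the $\ell$ transitions that $P_y$ takes after time $j$.
\end{enumerate}
\end{thm}
\begin{proof}
In part 1 the path reads some $x'\in\F$, and the factors at $(x',t)$ and $(x,i)$ agree. Hence $(x',t)=(x,i)$.

A path as in part 2 reads the factor at $(x,0)$, so it reads $x$. It also reads the factor at $(y,j)$ starting at time $i$. So $y=x$ and $j=i$, a contradiction.
\end{proof}

Now fix $x,y,z\in\F$, not necessarily different, and write $P,Q,R$ for their runs.

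\begin{df}
A \emph{meeting} is a triple $v=(a_v,b_v,c_v)$ such that $(x,a_v)$, $(y,b_v)$, $(z,c_v)$ are three different visits to one state. A set of meetings is \emph{spaced} if any two of its elements differ by at least $\ell$ in each of the three coordinates.
\end{df}

By a path from one meeting to another we mean a path between their states. If $a_u<a_v$, the \emph{segment} of $P$ from $u$ to $v$ is the part of $P$ between the times $a_u$ and $a_v$. Segments of $Q$ and $R$ are defined using the second and third coordinates. The three runs play symmetric roles.

Define
\[
\xi_1(v)=a_v-b_v,\qquad \xi_2(v)=c_v-b_v,\qquad \xi_3(v)=c_v-a_v.
\]

\begin{thm}\label{inj}
Each $\xi_i$ is injective on any spaced set of meetings.
\end{thm}
\begin{proof}
By symmetry it suffices to consider $\xi_1$. Suppose $\xi_1(u)=\xi_1(v)$ and $a_u<a_v$. The segments of $P$ and $Q$ from $u$ to $v$ then have the same length, which is at least $\ell$. Replacing the former by the latter in $P$ contradicts Theorem \ref{rigid}(2).
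\end{proof}

The next proof uses the standard partial-sum argument for finding a zero sum among small integers.

\begin{thm}\label{mono}
Let $h\ge1$ be real. Suppose $v_1,\dots,v_k$ form a spaced set of meetings, and each of the three coordinates increases along this sequence, by at most $h$ in total. Then $k\le10\sqrt h$.
\end{thm}
\begin{proof}
We may assume $m=k-1\ge1$. For each of the $m$ steps from $v_i$ to $v_{i+1}$ there are three segments, one on each run. Their lengths are pairwise different by Theorem \ref{inj}. All $3m$ lengths add up to at most $3h$. So in at least $m/2$ steps all three lengths are at most $E=6h/m$. In some $m'\ge m/6$ of these steps the same run, say $P$, has the middle length.

In each of these $m'$ steps we may replace the segment of $P$ by that of $Q$ or that of $R$. One choice lengthens $P$ and the other shortens it, by at most $E$. Go through the $m'$ steps in order. Choose to shorten if the sum of the changes chosen so far is positive, and to lengthen otherwise. The $m'+1$ partial sums, including the empty sum, are integers in $[-E,E]$.

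Suppose two partial sums are equal. Carrying out only the replacements between them gives an accepting path of length $n$. Its first replacement contradicts Theorem \ref{rigid}(2).

Hence $m/6\le m'\le2E=12h/m$. Thus $k\le1+\sqrt{72h}\le10\sqrt h$.
\end{proof}

\section{Three runs and a cycle}\label{cycle}

Let $V$ be a spaced set of meetings. Suppose the state of some $o\in V$ lies on a closed path of length $g\ge1$. Let $U\subseteq V\setminus\{o\}$ lie in one \emph{octant} around $o$, meaning that each of $a_v-a_o$, $b_v-b_o$, $c_v-c_o$ has constant sign for $v\in U$.

\begin{thm}\label{short}
Let $u,v\in U$ be different. If one of the three runs has a segment of length $t$ from $u$ to $v$, then $M$ has no path from $u$ to $v$ of length $t-jg$ with $j$ a positive integer.
\end{thm}
\begin{proof}
Say the run is $P$, and suppose there is such a path. Use it in place of the segment. The time $a_o$ lies outside $[a_u,a_v]$, and at that point of $P$ we insert $j$ copies of the closed path. The result is an accepting path of length $n$.

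If $a_o<a_u$, then $a_o+\ell\le a_u$, so the new path reads the factor at $(x,a_o)$ starting at time $a_o+jg$. If $a_o>a_v$, then $a_v+\ell\le a_o$, so it reads the factor at $(x,a_v)$ starting at time $a_v-jg$. Both contradict Theorem \ref{rigid}(1).
\end{proof}

For $v\in U$ and $i\in\{1,2,3\}$ let
\[
S_i(v)=\{s\in\mathbb Z: s\ge1\text{ and }\xi_i(u)=\xi_i(v)+gs\text{ for some }u\in U\}.
\]
These three sets cannot all be dense at the same scale.

\begin{thm}\label{triangle}
Let $s_i\in S_i(v)$ for $i=1,2,3$. If $s_1<s_2$ and $s_3<s_2$, then $s_1+s_3\le s_2$.
\end{thm}
\begin{proof}
First consider two different meetings in $U$ whose $\xi_1$-values are congruent modulo $g$. Then $P$ and $Q$ pass them in opposite orders. Indeed, otherwise the two segments between them would have lengths that are congruent modulo $g$ and, by Theorem \ref{inj}, different. This contradicts Theorem \ref{short}. The same holds for $\xi_2$ with $Q,R$ and for $\xi_3$ with $P,R$.

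Let $u_i\in U$ witness that $s_i\in S_i(v)$. By the preceding paragraph, the following six numbers are positive:
\begin{align*}
\alpha&=a_{u_1}-a_v, & \beta&=b_v-b_{u_1}, & &\text{with }\alpha+\beta=gs_1;\\
\gamma'&=c_{u_2}-c_v, & \beta'&=b_v-b_{u_2}, & &\text{with }\gamma'+\beta'=gs_2;\\
\gamma&=c_{u_3}-c_v, & \alpha'&=a_v-a_{u_3}, & &\text{with }\gamma+\alpha'=gs_3.
\end{align*}

Suppose $\beta>\beta'$. Then we can go from $v$ along $P$ to $u_1$, and along $Q$ to $u_2$. This path has length
\[
\alpha+\beta-\beta'=\gamma'-g(s_2-s_1).
\]
The segment of $R$ from $v$ to $u_2$ has length $\gamma'$, so Theorem \ref{short} is violated. Hence $\beta\le\beta'$.

Suppose $\gamma>\gamma'$. Then we can go from $u_2$ along $R$ to $u_3$, and along $P$ to $v$. This path has length
\[
\gamma-\gamma'+\alpha'=\beta'-g(s_2-s_3).
\]
The segment of $Q$ from $u_2$ to $v$ has length $\beta'$, so Theorem \ref{short} is again violated. Hence $\gamma\le\gamma'$.

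We are now in the situation of Figure \ref{fig}. We can go from $u_3$ along $R$ to $u_2$, and along $Q$ to $u_1$. This path has length
\[
(\gamma'-\gamma)+(\beta'-\beta)=\alpha'+\alpha+g(s_2-s_1-s_3).
\]
The segment of $P$ from $u_3$ to $u_1$ has length $\alpha'+\alpha$. By Theorem \ref{short}, $s_2-s_1-s_3\ge0$.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[shorten >=1pt,auto]
\node[state] (u3) at (-3.6,0) {$u_3$};
\node[state] (v) at (0,0) {$v$};
\node[state] (u1) at (3.6,0) {$u_1$};
\node[state] (u2) at (0,-2.4) {$u_2$};
\path[->]
(u3) edge [bend left=15] node {$P:\alpha'$} (v)
(v) edge [bend left=15] node {$P:\alpha$} (u1)
(v) edge [bend left=15] node {$R:\gamma$} (u3)
(u1) edge [bend left=15] node {$Q:\beta$} (v)
(u3) edge [bend right=25] node [swap] {$R:\gamma'-\gamma$} (u2)
(u2) edge [bend right=25] node [swap] {$Q:\beta'-\beta$} (u1);
\end{tikzpicture}
\caption{Segments of the three runs, with their lengths. The route from $u_3$ to $u_1$ through $u_2$ is no shorter than the route through $v$, giving Theorem \ref{triangle}.}
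\label{fig}
\end{figure}

\section{Sets with many gaps}\label{gaps}

A set having holes at a positive proportion of scales around each of its points cannot have full dimension; see Koskela and Rohde \cite{KR} on mean porosity. We prove the discrete one-sided version that we need. No automata appear in this section.

\begin{df}
For a set $S$ of positive integers, let $H(S)$ be the union of all open intervals $(s,2s)$, with $s>0$ real, that are disjoint from $S$. For an integer $N\ge1$ let
\[
\lambda_N(S)=\int_{H(S)\cap[1,N]}\frac{dD}{D}.
\]
\end{df}

\begin{thm}\label{porous}
Let $Y\subseteq\{0,\dots,N\}$. For $y\in Y$ let $S_y=\{y'-y:y'\in Y,\ y'>y\}$. Then
\[
\sum_{y\in Y}e^{\lambda_N(S_y)/3}\le13N.
\]
In particular, at most $13N^{8/9}$ elements $y\in Y$ have $\lambda_N(S_y)\ge\frac13\ln N$.
\end{thm}
\begin{proof}
Let $Y=\{y_1<\dots<y_k\}$, put $y_{k+1}=3N$, and let $h_j=y_{j+1}-y_j$. For $1\le j\le k$ and integers $0\le t\le y_j$ define
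\[
\varphi_j(t)=
\begin{cases}
\left(\dfrac{2h_j}{\max\{1,y_j-t\}}\right)^{1/3}&\text{if $h_j\ge40$ and $y_j-t\le h_j$,}\\[2ex]
1&\text{otherwise.}
\end{cases}
\]
Each $\varphi_j$ is nondecreasing and at least $1$. Moreover,
\begin{equation}\label{mass}
\sum_{t=0}^{y_j}(\varphi_j(t)-1)\le h_j-1.
\end{equation}
This is clear if $h_j<40$. If $h=h_j\ge40$, then $(2h)^{1/3}\le0.11h$, and the sum is at most
\[
(2h)^{1/3}\left(1+\tfrac32h^{2/3}\right)-(h+1)\le0.11h+1.89h-h-1=h-1.
\]

For $1\le j\le k+1$ and $0\le t\le y_j$ let
\[
\Phi_j(t)=\prod_{i=j}^k\varphi_i(t),\qquad Z_j=\sum_{t=0}^{y_j}\Phi_j(t).
\]
Thus $\Phi_{k+1}=1$ and $Z_{k+1}=3N+1$. There are $h_j-1$ integers strictly between $y_j$ and $y_{j+1}$. Since $\Phi_{j+1}$ is nondecreasing, \eqref{mass} gives, for $j\le k$,
\[
Z_j\le\sum_{t=0}^{y_j}\Phi_{j+1}(t)+(h_j-1)\Phi_{j+1}(y_j)\le Z_{j+1}-\Phi_{j+1}(y_{j+1}).
\]
Summing over $j$ and using $\Phi_1(y_1)\le Z_1$, we obtain
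\begin{equation}\label{total}
\sum_{i=1}^k\Phi_i(y_i)\le3N.
\end{equation}

Now let $y=y_i$ and $D\in H(S_y)\cap[1,N]$. Say $D\in(s,2s)$, an interval disjoint from $S_y$. Then $y+2s<3N$, so there is a $j$ with $i\le j\le k$ and
\[
y_j\le y+s<y+2s\le y_{j+1}.
\]
It follows that $y_j-y\le s\le h_j$ and
\[
\max\{1,y_j-y\}\le D\le2h_j.
\]
If $h_j<40$, then $D<80$, and all such $D$ together contribute at most $\ln80$ to $\lambda_N(S_y)$. An index $j$ with $h_j\ge40$ contributes at most $3\ln\varphi_j(y)$. Therefore
\[
e^{\lambda_N(S_y)/3}\le80^{1/3}\,\Phi_i(y_i).
\]
Since $3\cdot80^{1/3}<13$, the theorem follows from \eqref{total}.
\end{proof}

\section{Automatic complexity of small sets}

We now combine the three preceding sections.

\begin{thm}\label{meet}
In the setting of Section \ref{runs}, every spaced set $V$ of meetings satisfies $\abs V\le1250\,n^{46/47}$.
\end{thm}
\begin{proof}
Let $K=\lceil n^{9/47}\rceil$ and $h=n/K\ge1$. We have
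\[
10K^3\sqrt h=10K^{5/2}n^{1/2}\le60\,n^{46/47},
\]
so we may assume $\abs V>10K^3\sqrt h$. Divide $(0,n]^3$ into $K^3$ cubes of side $h$. One of them contains more than $10\sqrt h$ elements of $V$. By Theorem \ref{mono}, two of these are passed in opposite orders by two of the runs. Going there on one run and back on the other, we get a closed path of length $g$, with $1\le g\le2n/K$, at the state of a meeting $o\in V$.

Choose $U\subseteq V\setminus\{o\}$ in one octant around $o$, with $\abs U\ge(\abs V-1)/8$. Let $N=\lceil2n/g\rceil$. Then $N\ge K$ and $gN\le4n$.

Fix $v\in U$ and write $S_i=S_i(v)$. Let $D\in[1,N]$ be such that $2D$ is not an integer. If $[D,2D]$ is disjoint from $S_2$, then so is $(s,2s)$ for $s$ slightly less than $D$, and $D\in H(S_2)$. Otherwise $D\in(s_2/2,s_2)$ for some $s_2\in S_2$. By Theorem \ref{triangle} this interval cannot meet both $S_1$ and $S_3$, so $D\in H(S_1)\cup H(S_3)$. Thus
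\[
\lambda_N(S_1)+\lambda_N(S_2)+\lambda_N(S_3)\ge\ln N.
\]
So every $v\in U$ has an index $i$ with $\lambda_N(S_i(v))\ge\frac13\ln N$.

Now fix $i$ and a residue class modulo $g$, and consider the $v\in U$ with $\xi_i(v)$ in this class. Their $\xi_i$-values lie in $[-n,n]$ and are different by Theorem \ref{inj}. Subtracting the least value and dividing by $g$, we get a set $Y\subseteq\{0,\dots,N\}$. If $y\in Y$ corresponds to $v$, then $S_y=S_i(v)$. By Theorem \ref{porous}, at most $13N^{8/9}$ of these $v$ have $\lambda_N(S_i(v))\ge\frac13\ln N$.

Summing over the three indices and the $g$ classes,
\[
\abs U\le39gN^{8/9}\le156\,nK^{-1/9}\le156\,n^{46/47}.
\]
Finally, $\abs V\le8\abs U+1\le1250\,n^{46/47}$.
\end{proof}

\begin{thm}\label{small}
If $\F\subseteq\{0,1\}^n$ is $\ell$-distinct and has $f$ elements, then
\[
\Aw(\F)\ge\frac{fn}2-12000\,\ell f^3n^{46/47}.
\]
\end{thm}
\begin{proof}
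Let $M$ be as in Section \ref{runs}, with $q$ states. Split the visits to each state into disjoint ordered triples, with at most two visits left over. Classify the triples according to their words $(x,y,z)\in\F^3$.

The triples in one class are meetings of the corresponding three runs. Being disjoint, no two of them agree in any coordinate. So for each of them, at most $6(\ell-1)$ others are at distance less than $\ell$ in some coordinate. A greedy choice gives a spaced set containing at least a fraction $1/(6\ell)$ of the class. By Theorem \ref{meet}, there are at most $7500\,\ell f^3n^{46/47}$ triples altogether.

There are at least $f(n-2\ell)$ visits. Hence
\[
f(n-2\ell)\le2q+22500\,\ell f^3n^{46/47},
\]
and the result follows.
\end{proof}

The proof made no use of the size of the alphabet or of the number of start and accept states.

\begin{thm}\label{random}
Let $\ell=\lceil3\log_2(fn)\rceil$ and suppose $1\le\ell\le n$. A uniformly random $f$-element subset of $\{0,1\}^n$ is $\ell$-distinct with probability at least $1-1/(fn)$.
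\end{thm}
\begin{proof}
Choose $f$ words independently and uniformly. The factors at two different locations agree with probability $2^{-\ell}$. This holds for overlapping locations too, as we see by revealing the letters from left to right. So all factors are different with probability at least $1-(fn)^22^{-\ell}\ge1-1/(fn)$. In that event the $f$ words are different, so conditioning on their being different does not decrease its probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Let $f\le n^{1/100}$. By Theorem \ref{random}, almost all $\F$ are $\ell$-distinct with $\ell=O(\log n)$. The error term of Theorem \ref{small}, divided by $fn$, is then
\[
O\bigl(n^{1/50-1/47}\log n\bigr)=o(1).
\]
The upper bound is Theorem \ref{CH}.
\end{proof}

For an explicit example with $f\le n^{1/100}$ and $n$ large, take a binary de Bruijn word of order $\ell=\lceil\log_2(fn)\rceil$. Cut its first $fn$ letters into $f$ words of length $n$. These form an $\ell$-distinct set, whose complexity is therefore $(1+o(1))fn/2$ in both modes.

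\section{Automatic complexity of large sets}

When $f$ is much larger than $n$, many words can share a state. We place the words on lines in a grid, and use strict convexity to make each line a unique shortest route. This device is familiar from lower bounds for distance preservers, as in Coppersmith and Elkin \cite{CE}. Here we must also make the labels agree where lines cross, and prevent a path from entering on one line and leaving on another. Write $[d]=\{0,\dots,d-1\}$.

\begin{thm}\label{large}
Let $d\ge9$ be an integer and suppose $2^{d^6}n\le f\le2^n$. For a uniformly random $f$-element set $\F\subseteq\{0,1\}^n$,
\[
\mathbb E\,\Ap(\F)\le\frac{9fn}{d}.
\]
\end{thm}
\begin{proof}
The hypothesis implies $d^6\le n$. Put
\[
B=d^5,\qquad T=\left\lfloor\frac n{B+4d^4}\right\rfloor,\qquad W=d^2T,\qquad m=\left\lfloor\frac f{dW}\right\rfloor.
\]
Then $T\ge1$ and $dW\le n$, so $m\ge2^{d^6}\ge d^42^B$.

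\emph{The automaton.} Begin with $f$ internally disjoint paths of length $n$ from the start state to the accept state, one reading each word of $\F$. This uses $2+f(n-1)\le fn$ states.

A \emph{site} is a pair $(t,p)\in[T]\times\mathbb Z$. For $j\in[d]$ and $r\in[W]$, the \emph{line} $(j,r)$, of \emph{slope} $j$, consists of the sites $(t,r+jt)$ with $t\in[T]$. Put $\F$ in random order and assign $m$ consecutive words to each of the $dW$ lines. The paths of the remaining words will be left alone. Define
\[
\tau_j(t,p)=1+j+(B+1)t+d(2jp-j^2t).
\]
For $i,j\in[d]$ we have
\begin{equation}\label{convex}
B+1+di^2=\tau_j(t+1,p+i)-\tau_j(t,p)+d(i-j)^2.
\end{equation}

Suppose a word is assigned to a line of slope $j$ through the site $(t,p)$. Its \emph{block} at this site is the part of its path from time $\tau_j(t,p)$ to time $\tau_j(t,p)+B$. We say that the word and the block have slope $j$. By \eqref{convex}, consecutive blocks of the word start $B+1+dj^2$ steps apart, so they are disjoint. They avoid the start and accept states, because $\tau_j(t,r+jt)\ge1$ and
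\[
\tau_j(t,r+jt)+B\le d+(B+1+2d^4+d^3)T<(B+4d^4)T\le n.
\]

A \emph{group} consists of $d$ blocks at the same site, one of each slope, all reading the same word of length $B$. Form as many disjoint groups as possible. Merge the blocks of each group into a single path of length $B$, and call the resulting NFA $M$. It accepts every word of $\F$.

\emph{Accepting paths.} Consider an accepting path of $M$ other than the path of an unassigned word. Branching is possible only at the start state and at the ends of merged blocks. So our path passes through blocks at sites $(0,p_0),\dots,(T-1,p_{T-1})$, in this order. It enters the first block along the path of a word $x$, of slope $j$ say. For $t<T-1$ it leaves the block at $(t,p_t)$ along the path of a word of slope $i_t=p_{t+1}-p_t$. It leaves the last block along the path of a word of some slope $j'$. Its length is therefore
\[
\tau_j(0,p_0)+\sum_{t<T-1}(B+1+di_t^2)+n-\tau_{j'}(T-1,p_{T-1}).
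\]
By \eqref{convex}, this equals
\[
n+\tau_j(T-1,p_{T-1})-\tau_{j'}(T-1,p_{T-1})+d\sum_{t<T-1}(i_t-j)^2.
\]
Modulo $d$ this is $n+j-j'$. So if the length is $n$, then $j'=j$, and then $i_t=j$ for all $t$. A group contains only one block of slope $j$, so our path is the path of $x$. Thus $M$ has exactly $f$ accepting paths of length $n$.

\emph{The number of states.} Each site $(t,p)$ with $dT\le p<W$ lies on one line of each slope. There are $(1-1/d)TW$ such sites. Fix one, and fix $\sigma\in\{0,1\}^B$. Let $X_j$ be the number of blocks of slope $j$ at this site that read $\sigma$.

The words on a given line form a uniformly random $m$-element subset of $\{0,1\}^n$. So $X_j$ is hypergeometric, with mean $\mu=m2^{-B}\ge d^4$ and variance at most $\mu$. The expected number of groups at this site reading $\sigma$ is
\[
\mathbb E\min_jX_j\ge\mu-\sum_j\mathbb E\abs{X_j-\mu}\ge\mu-d\sqrt\mu\ge(1-1/d)\mu.
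\]
Summing over $\sigma$, the expected number of groups at the site is at least $(1-1/d)m$.

Each group saves more than $(d-1)B$ states. So the expected saving is at least
\[
(1-1/d)^3\,(BT)\,(dWm).
\]
Here $BT\ge(1-4/d)n-B\ge(1-5/d)n$ and $dWm\ge f-n\ge(1-1/d)f$. The expected saving is thus at least $(1-9/d)fn$, out of at most $fn$ states.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $d=\lfloor(\log_2(f/n))^{1/6}\rfloor$, which tends to infinity. By Theorem \ref{large} and Markov's inequality, for large $n$ we have $\Ap(\F)\le fn/\sqrt d$ with probability at least $1-9/\sqrt d$.
\end{proof}

Finally, there is a limit to such savings.

\begin{thm}\label{logloss}
If $\F\subseteq\{0,1\}^n$ is $\ell$-distinct with $\ell\le n/3$ and has $f$ elements, then
\[
\Aw(\F)\ge\frac{fn}{27\ell}.
\]
\end{thm}
\begin{proof}
Let $M$ be as in Section \ref{runs}, with $q$ states. We count the ordered pairs $((x,i),(y,j))$ of different visits to a common state. Fix $y$ and $\delta=i-j$; there are fewer than $2fn$ choices.

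Suppose $((x,i),(y,j))$ and $((x',i'),(y,j'))$ are two such pairs with $j'\ge j+\ell$. Follow $P_x$ until time $i$, then $P_y$ from time $j$ to time $j'$, and then $P_{x'}$ from time $i'$ on. This accepting path has length $n$, contrary to Theorem \ref{rigid}(2). So $j$ takes at most $\ell$ values.

Given $j$, the time $i$ and the state are determined. So is $x$, since by Theorem \ref{rigid}(2) two different words cannot have visits to the same state at the same time. Hence there are at most $2\ell fn$ pairs.

Let $k_s$ be the number of visits to the state $s$. Then $fn/3\le\sum_sk_s\le fn$, and so $\sum_sk_s^2\le3\ell fn$. By the Cauchy--Schwarz inequality,
\[
q\ge\frac{(fn/3)^2}{3\ell fn}=\frac{fn}{27\ell}.\qedhere
\]
\end{proof}

By Theorems \ref{random} and \ref{logloss}, for $f\le2^{n/10}$ the Chambers--Hyde bound is within a factor $O(\log(fn))$ of the complexity of almost all sets, in both modes.

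\begin{thebibliography}{99}
\bibitem{Bod} Greg Bodwin. New results on linear size distance preservers. \emph{SIAM J. Comput.}, 50, 2021. arXiv:1605.01106.

\bibitem{Ch} Patrick Chambers. Automatic complexity of doubletons. Oral presentation, University of Hawaii at M\=anoa, 2014. Cited in \cite{Few}.

\bibitem{CE} Don Coppersmith and Michael Elkin. Sparse sourcewise and pairwise distance preservers. \emph{SIAM J. Discrete Math.}, 20(2):463--501, 2006.

\bibitem{GH} Hermann Gruber and Markus Holzer. On the average state and transition complexity of finite languages. \emph{Theoret. Comput. Sci.}, 387(2):155--166, 2007.

\bibitem{HK} Kayleigh Hyde and Bj{\o}rn Kjos-Hanssen. Nondeterministic automatic complexity of overlap-free and almost square-free words. \emph{Electron. J. Combin.}, 22(3):Paper 3.22, 2015.

\bibitem{Few} Bj{\o}rn Kjos-Hanssen. Few paths, fewer words: model selection with automatic structure functions. arXiv:1608.01399, 2016.

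\bibitem{Inc} Bj{\o}rn Kjos-Hanssen. An incompressibility theorem for automatic complexity. \emph{Forum Math. Sigma}, 9, 2021. arXiv:1908.10843.

\bibitem{VC} Bj{\o}rn Kjos-Hanssen, Clyde James Felix, Sun Young Kim, Ethan Lamb, and Davin Takahashi. VC-dimensions of nondeterministic finite automata for words of equal length. arXiv:2001.02309, 2020.

\bibitem{KR} Pekka Koskela and Steffen Rohde. Hausdorff dimension and mean porosity. \emph{Math. Ann.}, 309:593--609, 1997.

\bibitem{SW} Jeffrey Shallit and Ming-Wei Wang. Automatic complexity of strings. \emph{J. Autom. Lang. Comb.}, 6(4):537--554, 2001.
\end{thebibliography}
\end{document}
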